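\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Loss}{\mathcal L}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A Logarithmic Barrier for Interventions\\ in Dynamic Graphon Games}
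\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the welfare that a central planner loses by designing an intervention for a graphon game and applying it to a dense network of $N$ players sampled from the graphon. We consider contractive games with Lipschitz utilities and a bounded convex action set of dimension $d\leq\infty$, and we impose no regularity on the graphon. When the players' heterogeneity takes at most three values, we show that the worst-case expected loss of the best graphon intervention is of order
\[
\min\big\{\sqrt{d/N},\,1/\sqrt{\log N}\big\},
\]
uniformly in $d$. The rate is therefore $N^{-1/2}$ for static scalar actions, but only logarithmic for dynamic actions. The lower bound is attained by linear-quadratic games of strategic substitutes with a convex constraint on the action path. We also construct one such game, independent of $N$, in which every graphon intervention loses at least $(\log N)^{-1/2-o(1)}$. The upper bound extends to any bounded heterogeneity profile, at the price of a quantization error in the logarithmic term.
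\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A15, 91A43, 05C80
\item[Keywords:] graphon games, network games, targeted interventions, welfare loss, lower bounds, sampling
\end{description}

\section{Introduction}

In a targeted intervention, a central planner spends a fixed budget on changing the incentives of individual players in a network game. The players settle in a new Nash equilibrium, and the planner is judged by their average utility. \citet{galeotti2020} solved this problem for static linear-quadratic games on a known network. For large networks, \citet{parise2023} proposed to solve it once for the graphon that generates the network and to transfer the solution to the finite population. The value of this approach depends on how much welfare is lost in the transfer.

\citet{neuman2025} extended the approach to dynamic games, in which an action is a stochastic process. For networks sampled from a blockwise Lipschitz graphon, and for a blockwise Lipschitz optimal intervention, they bound the loss by $\mathcal O((\log N/N)^{1/4})$ plus a heterogeneity error (Corollary~3.5 in \cite{neuman2025}). This bound does not depend on the dimension of the action space. For static unconstrained linear-quadratic games, \citet{klopp2025} control the loss through the operator norm and prove lower bounds for a planner who has to estimate the graphon.

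Without regularity of the graphon, earlier work suggests two very different rates. The cut distance between a graphon and its sample is of order $1/\sqrt{\log N}$ in the worst case (see \cite{lovasz2012} and \citet{klopp2019}). Optimal values, however, are known to converge much faster than this distance. Polynomial rates hold on all dense graphs for constraint satisfaction problems \cite{alon2003,rudelson2007} and for free energies \cite{jain2018}. Recently, \citet{bender2026} obtained the optimal rate $N^{-1/2}$ for the maximum cut, and the rate $\sqrt{\log(2r)/N}$ for cuts into $r$ parts (see also \citet{bei2026}). One might therefore expect that the regularity assumption in \cite{neuman2025} can be removed while keeping a polynomial rate.

In this paper, we show that this is true for static games and false for dynamic ones, and we locate the transition. Throughout, the game is contractive, the action set is bounded and convex, the utility is Lipschitz in the aggregate and the heterogeneity, and the sampled network is dense. Our contributions are as follows.

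\textbf{Lower bounds for the welfare loss.}
Let $d$ be the dimension of the action set, for instance the number of periods, and let
\begin{equation}\label{eq:rho}
\rho(N,d):=\min\Big\{\sqrt{\frac dN},\ \frac1{\sqrt{\log N}}\Big\},\qquad d\in\N\cup\{\infty\}.
\end{equation}
For every $d$ and every large $N$, we construct a game in which every graphon intervention loses at least a constant multiple of $\rho(N,d)$, even if it is evaluated at the exact labels of the players (see Theorem~\ref{thm:lower}). The utility is the standard linear-quadratic one with strategic substitutes, and the heterogeneity takes three values. The difficulty comes from the graphon and from a convex constraint on the action path. We also construct a single dynamic game whose loss is at least $(\log N)^{-1/2-o(1)}$ (see Theorem~\ref{thm:fixed}).

\textbf{Matching upper bounds for arbitrary graphons.}
We prove that an optimal graphon intervention loses at most $\mathcal O(\rho(N,d))$ for every measurable graphon, provided that the heterogeneity takes at most $\sqrt N$ values. General bounded heterogeneity adds a quantization error to the logarithmic term (see Theorem~\ref{thm:upper}). The worst-case rate is thus determined up to constant factors (see Corollary~\ref{cor:rate}), and it stops deteriorating when $d$ reaches $N/\log N$.

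\textbf{Sharp rates in the regular case.}
As a by-product, we show that the loss for a given network is linear in the cut norm error, and that it is $\mathcal O(N^{-1/2})$ in every dimension when the graphon, the heterogeneity, and the optimal intervention are blockwise Lipschitz. Both exponents are twice those in \cite{neuman2025}, and neither can be improved (see Proposition~\ref{prop:regular}).

\paragraph{Organization of the paper.}
Section~\ref{sec:model} sets up the game and defines the welfare loss. The lower bounds are stated in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. The proofs follow in Sections~\ref{sec:proofs-model}--\ref{sec:proofs-upper}.

\section{The Intervention Problem}\label{sec:model}

\subsection{The Underlying Game}

We work in the model of \cite{neuman2025}. Let $\A$ be the Hilbert space of square-integrable, progressively measurable, real-valued processes on a finite time interval, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\A_M$ be its closed ball of radius $M$. We assume that $\A$ is separable, so that no Fubini extension is needed.

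A \emph{profile} is a Borel map $x\mapsto f^x$ from $[0,1]$ to $\A$, and $\|f\|_p:=(\int_0^1\|f^x\|^pdx)^{1/p}$. A \emph{graphon} is a symmetric Borel function $W:[0,1]^2\to[0,1]$. For a graphon, or any bounded kernel, we write
\[
(\bW f)^x:=\int_0^1W(x,y)f^ydy,\qquad \|W\|_\Box:=\sup_{I,I'\subset[0,1]}\Big|\int_{I\times I'}W\Big|.
\]
Given a heterogeneity profile $\theta$, player $x$ chooses an action $a^x\in\A^0$ to maximize $U(a^x,z^x,\theta^x)$, taking the local aggregate $z=\bW a$ as given.

\begin{assumption}\label{assum}
The action set $\A^0$, the profile $\theta$, and the utility $U:\A^3\to\R$ satisfy the following.
\begin{itemize}
\item[(i)] $\A^0\subset\A_M$ is nonempty, closed, and convex, and $\theta^x\in\A_M$ for all $x$.
\item[(ii)] $U(a,z,\vartheta)$ is continuously G\^ateaux differentiable and $\alpha_U$-strongly concave in $a$. Its gradient in $a$ is Lipschitz in $z$ and $\vartheta$ with constants $\ell_U$ and $\ell_\theta$, where $\ell_U<\alpha_U$.
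\item[(iii)] For all $a\in\A^0$, $z,z'\in\A_M$, and $\vartheta,\vartheta'\in\A$,
\[
|U(a,z,\vartheta)-U(a,z',\vartheta')|\leq L_U\big(\|z-z'\|+\|\vartheta-\vartheta'\|\big).
\]
\end{itemize}
\end{assumption}

Under Assumption~\ref{assum}, the game has a unique Nash equilibrium for every graphon (Theorem~2.9 in \cite{neuman2025}). Part (iii) is weaker than the joint Lipschitz condition of Theorem~3.4 in \cite{neuman2025}.

We say that the game has \emph{dimension at most} $d\in\N\cup\{\infty\}$ if $\A^0$ lies in a $d$-dimensional subspace of $\A$. Static scalar actions correspond to $d=1$, deterministic actions over $d$ periods to dimension $d$, and the general dynamic model to $d=\infty$.

Using the partition of $[0,1]$ into $N$ equal intervals, which we call \emph{cells}, we identify vectors in $\A^N$ with step profiles and symmetric matrices $G\in[0,1]^{N\times N}$ with step graphons $W_G$. The network game on $G$, whose aggregates are $\frac1N\sum_jG_{ij}a_j$, is then the graphon game on $W_G$ (Proposition~2.6 in \cite{neuman2025}). In particular, the norms of vectors are normalized by $N$.

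\subsection{Network and Graphon Interventions}

An \emph{intervention} is a profile $\eta$ with $\|\eta\|_2<\infty$, which changes $\theta$ to $\theta+\eta$. It is \emph{feasible} if $\|\eta\|_2^2\leq C_B$, where $C_B>0$ is the budget. With $a$ denoting the resulting equilibrium, the welfare and its optimal value are
\[
T(\eta):=\int_0^1U\big(a^x,(\bW a)^x,\theta^x+\eta^x\big)dx,\qquad T_{\opt}:=\sup_{\eta\text{ feasible}}T(\eta).
\]
For a network $G^N$ with heterogeneity vector $\theta^N\in\A^N$, the quantities $T^N$ and $T^N_{\opt}$ are defined in the same way, with interventions in $\A^N$. Throughout, $C$ denotes a constant that depends only on $M,\alpha_U,\ell_U,\ell_\theta,L_U$, and $C_B$. It never depends on $W$, $d$, or $N$.

\begin{example}\label{ex:LQ}
By a linear-quadratic game we mean a game that satisfies Assumption~\ref{assum}(i) and has
\begin{equation}\label{eq:LQ}
U(a,z,\vartheta)=\big\langle a,\vartheta-\tfrac12z\big\rangle-\tfrac12\|a\|^2,\qquad M=\sqrt2,\qquad C_B=2.
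\end{equation}
This is the utility of Section~4 in \cite{neuman2025} with $\beta=-\frac12$ and no pure externalities. It satisfies Assumption~\ref{assum} with $\alpha_U=\ell_\theta=1$, $\ell_U=\frac12$, and $L_U=\sqrt2$. For these games, $C$ is an absolute constant.
\end{example}

\subsection{The Welfare Loss on Sampled Networks}

\begin{definition}\label{def:sampling}
Let the labels $x_1,\ldots,x_N$ be independent and uniform on $[0,1]$, and let $\theta^N:=(\theta^{x_i})_{i=1}^N$. The weighted sampled network has entries $G^N_{ij}=W(x_i,x_j)$. In the simple sampled network, given the labels, each pair $i<j$ is joined independently with probability $W(x_i,x_j)$. We write $\E$ for the expectation over the sampling.
\end{definition}

All our results on sampled networks hold for both procedures.

\begin{definition}\label{def:loss}
For a feasible graphon intervention $\eta$, define $\eta^{[N]}\in\A^N$ by
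\[
\eta^{[N]}_i:=\eta^{x_i}\min\big\{1,\,t/\|\eta^{x_i}\|\big\},
\]
where $t\in(0,\infty]$ is the largest level for which $\eta^{[N]}$ is feasible. The welfare loss of $\eta$ is
\[
\Loss_N(\eta):=\E\big[T^N_{\opt}-T^N(\eta^{[N]})\big].
\]
\end{definition}

\begin{remark}\label{rem:rank}
In \cite{neuman2025}, the labels are sorted and player $i$ receives $\eta^{i/N}$, multiplied by the common factor that gives this vector the norm $\|\eta\|_2$. We call this the rank rule and treat it in Proposition~\ref{prop:regular}. For a rough graphon, the rank of a player need not say much about that player's connections, so Definition~\ref{def:loss} uses the label itself. Truncating instead of rescaling allows us to treat unbounded interventions.
\end{remark}

The welfare of any fixed intervention converges at the parametric rate, for every graphon and in every dimension.

\begin{proposition}\label{prop:LLN}
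Under Assumption~\ref{assum}, every feasible graphon intervention $\eta$ satisfies
\[
\E\big\|\eta^{[N]}-(\eta^{x_i})_{i=1}^N\big\|_1\leq4\sqrt{C_B/N},\qquad \big|\E[T^N(\eta^{[N]})]-T(\eta)\big|\leq C/\sqrt N.
\]
\end{proposition}

We prove Proposition~\ref{prop:LLN} in Section~\ref{sec:proofs-model}. It shows that a slower rate can only come from the gap $\E[T^N_{\opt}]-T_{\opt}$, that is, from what a planner gains by adapting to the realized sample.

\section{Lower Bounds for the Welfare Loss}\label{sec:lower}

Recall the rate $\rho(N,d)$ from \eqref{eq:rho} and the linear-quadratic games from Example~\ref{ex:LQ}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ with the following property. For all $N\geq N_0$ and $d\in\N\cup\{\infty\}$, there is a linear-quadratic game of dimension at most $d$, with a compact action set, a step graphon, and a heterogeneity profile taking three values, such that:
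\begin{itemize}
\item[(i)] The value $T_{\opt}$ is attained by an intervention $\eta$ with $\|\eta^x\|^2=C_B$ for all $x$.
\item[(ii)] $\E[T^N_{\opt}]-T_{\opt}\geq c\,\rho(N,d)$.
\item[(iii)] $\Loss_N(\eta)\geq c\,\rho(N,d)$ for every feasible graphon intervention $\eta$.
\end{itemize}
\end{theorem}

The game in Theorem~\ref{thm:lower} may depend on $N$. In infinite dimensions, this dependence can be removed at the cost of an iterated logarithm.

\begin{theorem}\label{thm:fixed}
There is a linear-quadratic game with deterministic actions, a graphon with values in $\{0,\frac12,1\}$, and a heterogeneity profile with values in a two-dimensional subspace, such that $T_{\opt}$ is attained and, for some $c>0$ and all sufficiently large $N$,
\[
\inf_{\eta\text{ feasible}}\Loss_N(\eta)\geq\frac{c}{\sqrt{\log N}\,(\log\log N)^3}.
\]
The same lower bound holds for $\E[T^N_{\opt}]-T_{\opt}$.
\end{theorem}

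Both theorems are proved in Section~\ref{sec:proofs-lower}.

\begin{remark}
The main construction divides the players into senders and $K$ classes of receivers. Each class consists of two equally large groups with opposite preferences between two options. Through the senders' actions, the planner can steer each class separately to either option. In the graphon game, the gains and losses within a class cancel, and all $2^K$ ways of steering are exactly optimal. In a sample the two groups differ in size, and a planner who sees the sample can side with the majority in every class. A path of dimension $d\leq N$ can steer $K\asymp d\log d$ classes, with a stake of order $1/\sqrt{\log d}$ per player. The resulting gain is of order $\sqrt{\min\{K/N,1\}/\log d}\asymp\rho(N,d)$.
\end{remark}

\begin{remark}\label{rem:credit}
Encoding a sample in one of exponentially many nearly orthogonal directions is an idea from learning theory (see \citet{feldman2016}). Closest to our construction is Theorem~1 of \citet{magen2023}, which builds on \cite{daniely2022}. It shows that for a suitable Lipschitz function $f$, the maps $w\mapsto f(Bw)$ with $B$ of bounded Frobenius norm shatter $\exp(\Omega(\eps^{-2}))$ points with margin $\eps$. Shattering alone gives no lower bound on an optimal value. We need all the shattering maps to be exact optimizers of one planning problem, and to be implemented as equilibria for the fixed utility \eqref{eq:LQ}. To match the upper bound for every $d$, we also need to shatter order $d\log d$ points in dimension $d$.
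\end{remark}

\begin{remark}
The action sets in our main construction are purpose-built and couple the actions across time. We make no claim about unconstrained linear-quadratic games, pointwise constraints, or strategic complements.
\end{remark}

\section{Upper Bounds for the Welfare Loss}\label{sec:upper}

\subsection{Arbitrary Graphons}

Define the quantization error of the heterogeneity profile by
\[
q_N(\theta):=\inf\big\{\|\theta-\theta'\|_1:\ \theta'\text{ takes at most }\lceil\sqrt N\rceil\text{ values}\big\}.
\]
Since $\A$ is separable, $q_N(\theta)\to0$ for every bounded $\theta$. It vanishes for large $N$ if $\theta$ takes finitely many values. It decays polynomially if $\theta$ is blockwise Lipschitz, or if $\theta$ is bounded with values in a finite-dimensional subspace, as in Theorem~\ref{thm:fixed}.

\begin{theorem}\label{thm:upper}
Consider a game of dimension at most $d\in\N\cup\{\infty\}$ that satisfies Assumption~\ref{assum}, with an arbitrary graphon. For $N\geq2$, let
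\[
\rho_\theta(N,d):=\min\Big\{\sqrt{\frac dN},\ \frac1{\sqrt{\log N}}+q_N(\theta)\Big\}.
\]
Then $\E[T^N_{\opt}]-T_{\opt}\leq C\rho_\theta(N,d)$, and every feasible graphon intervention $\eta$ satisfies
\[
\Loss_N(\eta)\leq T_{\opt}-T(\eta)+C\rho_\theta(N,d).
\]
\end{theorem}

Neither the existence nor the regularity of an optimal intervention is assumed. Together with Theorem~\ref{thm:lower}, this gives the worst-case rate.

\begin{corollary}\label{cor:rate}
Let $\mathfrak G_d$ be the class of games of dimension at most $d$ that satisfy Assumption~\ref{assum} with the constants and budget of Example~\ref{ex:LQ}, and whose heterogeneity takes at most three values. There are absolute constants $c,C,N_0>0$ such that for all $d\in\N\cup\{\infty\}$ and $N\geq N_0$,
\[
c\,\rho(N,d)\leq\sup_{\mathfrak G_d}\ \inf_{\eta\text{ feasible}}\Loss_N(\eta)\leq C\rho(N,d).
\]
\end{corollary}

\begin{remark}
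Our proof of the bound $\sqrt{d/N}$ follows the scheme of minimax duality, symmetrization, and contraction that \citet{bender2026} use for the maximum cut. The factor $\sqrt d$ arises as in the vector contraction inequality of \citet{maurer2016}. The additional difficulties here are the equilibrium constraint and the shared budget, which allows unbounded individual interventions. The logarithmic bound rests on the sampling lemmas for graphons, which were applied to equilibria of static games in the preprint version of \cite{parise2023}. Passing through the operator norm, as in \cite{neuman2025}, would only give $(\log N)^{-1/4}$. We avoid this square root by using Grothendieck's inequality.
\end{remark}

\subsection{The Regular Case}

\begin{proposition}\label{prop:regular}
Let Assumption~\ref{assum} hold, and let $\bar\eta$ be an optimal graphon intervention.
\begin{itemize}
\item[(i)] For every network $G^N$, every $\theta^N\in\A^N$, and every feasible $\eta^N\in\A^N$,
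\[
T^N_{\opt}-T^N(\eta^N)\leq C\big(\|W-W_{G^N}\|_\Box+\|\theta-\theta^N\|_1+\|\bar\eta-\eta^N\|_1\big).
\]
\item[(ii)] If $W$, $\theta$, and $\bar\eta$ are Lipschitz on the blocks of a finite partition of $[0,1]$ into intervals, then the rank rule for $\bar\eta$ has expected loss $\mathcal O(N^{-1/2})$ on sampled networks.
\item[(iii)] There is a one-dimensional linear-quadratic game as in (ii) in which the rank rule for any feasible graphon intervention has expected loss at least $cN^{-1/2}$ for large $N$. In the same game, for every $\kappa\in(0,\frac14]$ and every $N$ divisible by $4$, there are two networks with $\theta^N=\theta$ and $\|W-W_{G^N}\|_\Box=\kappa$ such that every feasible $\eta^N$ loses at least $\frac34\kappa$ on one of them.
\end{itemize}
\end{proposition}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:regular} are proved in Section~\ref{sec:proofs-upper}.

\section{Proofs of the Results in Section~\ref{sec:model}}\label{sec:proofs-model}

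Let $b(z,\vartheta)$ be the unique maximizer of $U(\cdot,z,\vartheta)$ on $\A^0$. Adding the variational inequalities for two maximizers gives
\begin{equation}\label{eq:b}
\alpha_U\|b(z,\vartheta)-b(z',\vartheta')\|\leq\ell_U\|z-z'\|+\ell_\theta\|\vartheta-\vartheta'\|.
\end{equation}
For $z\in\A_M$, let $V(z,\vartheta):=\max_{a\in\A^0}U(a,z,\vartheta)$. Extend $V$ to all $z\in\A$ by first projecting $z$ onto $\A_M$. By Assumption~\ref{assum}(iii), $V$ is $L_U$-Lipschitz in each argument.

We apply $b$ and $V$ to profiles pointwise. By \eqref{eq:b}, the map $z\mapsto\bW b(z,\theta+\eta)$ is a contraction in the supremum norm. Its fixed point $z$ is the equilibrium aggregate, defined at every $x$, and $T(\eta)=\int V(z,\theta+\eta)$. The first lemma shows that an approximate fixed point gives the approximate welfare. Set $\Lambda:=L_U\alpha_U/(\alpha_U-\ell_U)$.

\begin{lemma}\label{lem:residual}
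For every intervention $\eta$, feasible or not, and every bounded profile $\zeta$,
\[
\Big|T(\eta)-\int_0^1V(\zeta^x,\theta^x+\eta^x)dx\Big|\leq\Lambda\big\|\zeta-\bW b(\zeta,\theta+\eta)\big\|_1.
\]
\end{lemma}

\begin{proof}
Since $\|\bW f\|_1\leq\|f\|_1$, the fixed point equation and \eqref{eq:b} give
\[
\|z-\zeta\|_1\leq\frac{\ell_U}{\alpha_U}\|z-\zeta\|_1+\big\|\zeta-\bW b(\zeta,\theta+\eta)\big\|_1.
\]
Rearrange, and use that $V$ is Lipschitz.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $T'$ be the welfare in the game with $(W,\theta)$ replaced by $(W',\theta')$. For all interventions $\eta$ and $\eta'$,
\[
|T(\eta)-T'(\eta')|\leq C\big(\|W-W'\|_\Box+\|\theta-\theta'\|_1+\|\eta-\eta'\|_1\big).
\]
\end{lemma}

\begin{proof}
By Grothendieck's inequality (see \cite{janson2013}, Appendix~E), every bounded kernel $\Gamma$ and all profiles $f,g$ with values in the unit ball satisfy
\[
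\Big|\iint\Gamma(x,y)\langle f^x,g^y\rangle dxdy\Big|\leq8\|\Gamma\|_\Box.
\]
Let $a'$ be the equilibrium of the second game under $\eta'$, and let $z'=\bW'a'$. Taking the supremum over $f$ gives $\|(\bW'-\bW)a'\|_1\leq8M\|W-W'\|_\Box$. Hence, by \eqref{eq:b},
\[
\big\|z'-\bW b(z',\theta+\eta)\big\|_1\leq8M\|W-W'\|_\Box+\frac{\ell_\theta}{\alpha_U}\|\theta+\eta-\theta'-\eta'\|_1.
\]
Apply Lemma~\ref{lem:residual} with $\zeta=z'$, and use that $V$ is Lipschitz in its second argument.
\end{proof}

We will also use that every profile $a$ with values in $\A_M$ satisfies
\begin{equation}\label{eq:LLN}
\E\bigg[\frac1N\sum_{i=1}^N\Big\|(\bW a)^{x_i}-\frac1N\sum_{j=1}^NG^N_{ij}a^{x_j}\Big\|\bigg]\leq\frac{3M}{\sqrt N}.
\end{equation}
Indeed, given $x_i$, the vectors $G^N_{ij}a^{x_j}$ with $j\neq i$ are independent, have norm at most $M$, and have mean $(\bW a)^{x_i}$. They contribute at most $M/\sqrt N$, and the term $j=i$ contributes at most $2M/N$.

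\begin{proof}[Proof of Proposition~\ref{prop:LLN}]
Let $Y(x):=\|\eta^x\|$. Write $P$ for the integral over $[0,1]$ and $P_N$ for the average over the labels. If $t=\infty$, nothing is truncated. Otherwise, $P_N(Y\wedge t)^2=C_B\geq PY^2$. The function
\[
h_t(y):=\frac{(y\wedge t)^2}{2t}+(y-t)_+
\]
satisfies $h_t(y)\leq y^2/(2t)$, and therefore
\[
\big\|\eta^{[N]}-(\eta^{x_i})_i\big\|_1=P_N(Y-t)_+=P_Nh_t(Y)-\frac{C_B}{2t}\leq(P_N-P)h_t(Y).
\]
Since $h_t(y)/y$ increases from $0$ to $1$, the function $h_t$ is a mixture of the functions $y\mapsto y1_{\{y\geq s\}}$. The last expression is thus at most $\sup_s|(P_N-P)Y1_{\{Y\geq s\}}|$. By symmetrization, the mean of this supremum is at most
\[
\frac2N\,\E\sup_s\Big|\sum_i\sigma_iY(x_i)1_{\{Y(x_i)\geq s\}}\Big|,
\]
where the $\sigma_i$ are independent fair signs. Ordering the $Y(x_i)$ and applying Doob's inequality bounds this by $\frac4N\E(\sum_iY(x_i)^2)^{1/2}\leq4\sqrt{C_B/N}$.

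Now let $a$ be the graphon equilibrium under $\eta$. Apply Lemma~\ref{lem:residual} to the network, with intervention $(\eta^{x_i})_i$ and $\zeta_i=(\bW a)^{x_i}$. We have $b(\zeta_i,\theta^{x_i}+\eta^{x_i})=a^{x_i}$ and $\E V(\zeta_i,\theta^{x_i}+\eta^{x_i})=T(\eta)$. So \eqref{eq:LLN} gives $|\E T^N((\eta^{x_i})_i)-T(\eta)|\leq C/\sqrt N$. The first part and Lemma~\ref{lem:cut} complete the proof.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:lower}}\label{sec:proofs-lower}

All games in this section are linear-quadratic. For an action profile $a$, define
\[
F_a:=\theta-\tfrac12\bW a,\qquad \mathcal E(a):=\int_0^1\langle a^x,F_a^x\rangle dx.
\]

\begin{lemma}\label{lem:LQ}
The following hold for graphon games and for network games.
\begin{itemize}
\item[(i)] If $a$ is the equilibrium under a feasible $\eta$, then $T(\eta)\leq1-\frac12\|a-\eta\|_2^2+\mathcal E(a)$.
\item[(ii)] Suppose that for every $x$, the action $a^x$ maximizes $\langle\cdot,F_a^x\rangle$ on $\A^0$ and $\|a^x\|^2=2$. Then $\eta=a$ is feasible, its equilibrium is $a$, and player $x$ has utility $1+\langle a^x,F_a^x\rangle$.
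\end{itemize}
\end{lemma}

\begin{proof}
Both claims follow from $C_B=2$ and the identity
\[
U(a,z,\vartheta+h)=\tfrac12\|h\|^2-\tfrac12\|a-h\|^2+\langle a,\vartheta-\tfrac12z\rangle.\qedhere
\]
\end{proof}

The next lemma is the geometric core of the construction. It provides order $n\log n$ vectors that isometries into a space of dimension $\mathcal O(n)$ can distribute in an arbitrary way between two fixed, well-separated sets $\K$ and $-\K$. We write $f_1,f_2,\ldots$ for the standard basis of a Euclidean space.

\begin{lemma}\label{lem:shatter}
Let $n\geq512$ be a power of two. There exist an integer $r\leq64\log n$, vectors $w_1,\ldots,w_K\in\{\pm r^{-1/2}\}^r$ with $K=rn/2$, and a set $\K$ of unit vectors in $\R^{129n}$, such that:
\begin{itemize}
\item[(i)] $\frac1K\sum_kw_kw_k^\top=\frac1rI$.
\item[(ii)] $\langle\chi,\chi'\rangle\geq-\frac34$ for all $\chi,\chi'\in\K$.
\item[(iii)] For every $\xi\in\{\pm1\}^K$, there is a linear isometry $Q:\R^r\to\R^{129n}$ with $\xi_kQw_k\in\K$ for all $k$.
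\end{itemize}
\end{lemma}

\begin{proof}
Let $m$ be the smallest power of two with $m\geq16\log n$, and let $r:=2m$. Then $r\leq64\log n\leq n$, so $n/m$ is an even integer. Let $h_1,\ldots,h_m\in\{\pm m^{-1/2}\}^m$ be the normalized rows of the Sylvester--Hadamard matrix. They are orthonormal and sum to $\sqrt mf_1$.

\emph{Step 1: The vectors.} Multiply the basis $(h_g)$ coordinatewise by each of $n/m$ independent uniform sign vectors. This gives $n/m$ orthonormal bases, whose elements we list as $u_1,\ldots,u_n$. The inner product of two vectors from different bases is an average of $m$ independent signs. By Hoeffding's inequality, it exceeds $\frac12$ in absolute value with probability at most $2e^{-m/8}\leq2n^{-2}$. There are fewer than $n^2/2$ pairs, so we can choose the signs such that
\begin{equation}\label{eq:tags}
|\langle u_l,u_{l'}\rangle|\leq\tfrac12\quad\text{for }l\neq l'.
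\end{equation}
Each basis sums to $\pm\sqrt mf_1$. Negating whole bases preserves \eqref{eq:tags}, so we may also assume that $\sum_lu_l=0$. Define the $K=mn$ vectors
\[
w_{g,l}:=\tfrac1{\sqrt2}(h_g,u_l)\in\R^m\oplus\R^m,\qquad g\leq m,\ l\leq n.
\]
The diagonal blocks of $\frac1K\sum w_{g,l}w_{g,l}^\top$ equal $\frac1{2m}I$, and the off-diagonal blocks vanish because $\sum_lu_l=0$. This proves (i).

\emph{Step 2: The set $\K$.} We claim that there are $m$-dimensional subspaces $E_\omega\subset\R^{128n}$, indexed by $\omega\in\{\pm1\}^n$, such that
\begin{equation}\label{eq:subspaces}
|\langle v,v'\rangle|\leq\tfrac12\quad\text{for all unit vectors }v\in E_\omega,\ v'\in E_{\omega'}\text{ with }\omega\neq\omega'.
\end{equation}
Take the ranges of independent, uniformly distributed isometries $O_\omega:\R^m\to\R^{128n}$. The unit sphere of $\R^m$ has a $\frac14$-net of size at most $9^m$, and the operator norm of $O_\omega^\top O_{\omega'}$ is at most twice the maximum of $\langle O_\omega y,O_{\omega'}y'\rangle$ over points $y,y'$ of the net (see \cite{vershynin2018}, Chapter~4.4). Each of these inner products is distributed as a coordinate of a uniform unit vector in $\R^D$ with $D=128n$. Such a coordinate exceeds $\frac14$ with probability at most $e^{-D/32}$ (see \cite{ball1997}, Lemma~2.2). Since $m\leq n/2$, the probability that \eqref{eq:subspaces} fails is at most $4^n81^me^{-4n}\leq(36e^{-4})^n<1$. This proves the claim.

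In $\R^{128n}\oplus\R^m\subset\R^{129n}$, define
\[
\K:=\Big\{\tfrac1{\sqrt2}(v,\omega_lu_l):\ \omega\in\{\pm1\}^n,\ v\in E_\omega,\ \|v\|=1,\ l\leq n\Big\}.
\]
Two of its elements have inner product $\frac12(\langle v,v'\rangle+\omega_l\omega'_{l'}\langle u_l,u_{l'}\rangle)$. If $\omega\neq\omega'$, the first summand is at least $-\frac12$ by \eqref{eq:subspaces}. If $\omega=\omega'$, the second summand is at least $-\frac12$ by \eqref{eq:tags}. In both cases the other summand is at least $-1$, which proves (ii).

\emph{Step 3: The isometries.} Given $\xi=(\xi_{g,l})$, let $\omega^g:=(\xi_{g,l})_{l\leq n}$. For $g=1,\ldots,m$, choose a unit vector $v_g\in E_{\omega^g}$ that is orthogonal to $v_1,\ldots,v_{g-1}$. This is possible because $\dim E_{\omega^g}=m>g-1$. Define the isometry $Q$ by $Q(h_g,0):=(v_g,0)$ and $Q(0,u):=(0,u)$. Then $\xi_{g,l}Qw_{g,l}=\frac1{\sqrt2}(\xi_{g,l}v_g,\omega^g_lu_l)\in\K$.
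\end{proof}

The following proposition turns Lemma~\ref{lem:shatter} into a game. It allows several layers, which are needed for Theorem~\ref{thm:fixed}.

\begin{proposition}\label{prop:construction}
Let $(n_j)$ be a finite or infinite sequence of powers of two, each at least $512$, and let $(\pi_j)$ be positive weights with sum $1$. There is a linear-quadratic game with deterministic actions and dimension at most $2+129\sum_jn_j$, in which $T_{\opt}$ is attained by an intervention of constant norm $\sqrt2$, and in which for all $N$,
\begin{equation}\label{eq:gain}
\E[T^N_{\opt}]-T_{\opt}\geq2^{-11}\sum_j\frac{\pi_j^2}{\sqrt{\log n_j+N/n_j}}-\frac C{\sqrt N}.
\end{equation}
The graphon takes values in $\{0,\frac12,1\}$, and $\theta$ takes values in a two-dimensional subspace. If there is only one layer, then $W$ is a step graphon and $\theta$ takes three values.
\end{proposition}

\begin{proof}
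\emph{Step 1: The game.} Let $r_j$, $K_j$, $(w_{j,k})_k$, and $\K_j$ be given by Lemma~\ref{lem:shatter} for $n=n_j$. Among the deterministic processes in $\A$, choose unit vectors $e_0,e_1$ and subspaces $H_j\cong\R^{129n_j}$, all mutually orthogonal. Let $H:=\bigoplus_jH_j$, regard $\K_j$ as a subset of $H_j$, and let $\K:=\bigcup_j\K_j$. Property (ii) of Lemma~\ref{lem:shatter} still holds for $\K$, so
\begin{equation}\label{eq:dist}
\operatorname{dist}(\K,-\K)^2\geq\tfrac12.
\end{equation}
Let $\A^0$ be the closed convex hull of the following \emph{generators}, all of norm $\sqrt2$:
\[
e_0+v\quad(v\in H,\ \|v\|=1),\qquad\pm(e_1+\chi)\quad(\chi\in\K).
\]
Every element of $\A^0$ has the form
\begin{equation}\label{eq:coordinates}
\alpha e_0+\phi e_1+v,\qquad0\leq\alpha\leq1,\quad|\phi|\leq1-\alpha,\quad v\in H,\quad\|v\|\leq1.
\end{equation}

We divide $[0,1]$ into intervals, which we call types. Layer $j$ consists of
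\begin{itemize}
\item \emph{senders} $(j,y,s)$ with $y\leq r_j$ and $s=\pm1$, of equal length and total measure $\pi_j/2$;
\item \emph{receivers} $(j,k,s,\tau)$ with $k\leq K_j$ and $s,\tau=\pm1$, of equal length and total measure $\pi_j/2$.
\end{itemize}
Let $\mathsf S$ and $\mathsf R$ be the sets of all senders and all receivers. Define a symmetric kernel $A$ by
\[
A\big((j,k,s,\tau),(j,y,s')\big):=ss'\sqrt{r_j}\,w_{j,k}(y)\in\{\pm1\}
\]
for a receiver and a sender in the same layer, and by $A:=0$ otherwise. With $\eps:=\frac1{64}$ and $\lambda_j:=\pi_j/(2\sqrt{r_j})$, set
\[
W:=\tfrac12(1-A),\qquad\theta^{(j,y,s)}:=e_0,\qquad\theta^{(j,k,s,\tau)}:=-e_0+\eps\lambda_js\tau e_1.
\]
Finally, let $\mathcal E^*:=\frac7{16}+\frac14\sum_j\pi_j\lambda_j$.

\emph{Step 2: An upper bound for $T_{\opt}$.} We show that every action profile $a=\alpha e_0+\phi e_1+v$ satisfies $\mathcal E(a)\leq\mathcal E^*$. By the definition of $W$,
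\begin{equation}\label{eq:energy}
\mathcal E(a)=\int_0^1\langle a,\theta\rangle-\frac14\Big\|\int_0^1a\Big\|^2+\frac12\int_{\mathsf R}\langle a,\bA a\rangle.
\end{equation}
Let $\delta:=\int_{\mathsf S}(1-\alpha)+\int_{\mathsf R}\alpha$. We split \eqref{eq:energy} into four parts.

First, the $e_0$-coordinate contributes $\frac12-\delta$ to the first term. Second, $\bar\alpha:=\int_0^1\alpha$ satisfies $\bar\alpha^2\geq\bar\alpha-\frac14\geq\frac14-\delta$, so the second term is at most $-\frac1{16}+\frac\delta4$. Third, by \eqref{eq:coordinates}, the coordinates $e_0$ and $e_1$ contribute to the last term at most
\[
\frac12\int_{\mathsf R}\int_{\mathsf S}\big(\alpha^x+1-\alpha^{x'}\big)dx'dx=\frac\delta4.
\]

For the remaining part, define $B_j:\R^{r_j}\to H$ by letting $B_jf_y$ be the average of $s'v^{x'}$ over the senders $x'$ of types $(j,y,s')$, $s'=\pm1$. Let $\zeta_{j,k}:=B_jw_{j,k}$. Then $\bA v=s\lambda_j\zeta_{j,k}$ at a receiver $(j,k,s,\tau)$, and Lemma~\ref{lem:shatter}(i) gives
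\begin{equation}\label{eq:frame}
\frac1{K_j}\sum_k\|\zeta_{j,k}\|^2=\frac1{r_j}\sum_y\|B_jf_y\|^2\leq1.
\end{equation}
The remaining part of \eqref{eq:energy} is
\begin{equation}\label{eq:remaining}
\int_{\mathsf R}\lambda_j\Big(\eps s\tau\phi^x+\frac12\langle sv^x,\zeta_{j,k}\rangle\Big)dx,
\end{equation}
where $(j,k,s,\tau)$ is the type of $x$. For $\zeta\in H$, let $\psi(\zeta):=1$ if $\operatorname{dist}(\zeta,\K)\leq\operatorname{dist}(\zeta,-\K)$, and $\psi(\zeta):=-1$ otherwise. We claim that for every element \eqref{eq:coordinates} of $\A^0$, all $\zeta\in H$, and all signs $s,\tau$,
\begin{equation}\label{eq:certificate}
\eps s\tau\phi+\tfrac12\langle sv,\zeta\rangle\leq\tfrac14\big(1+\|\zeta\|^2\big)+\eps\tau\psi(\zeta)+\eps\alpha.
\end{equation}
Both sides are continuous and affine in the action, so it suffices to check the generators. For $e_0+v$, we have $\alpha=1$ and $\phi=0$, and \eqref{eq:certificate} is immediate. Any other generator can be written as $s\sigma(e_1+\chi)$ with $\sigma=\pm1$ and $\chi\in\K$. The left-hand side then equals
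\[
\eps\tau\sigma+\tfrac14\big(1+\|\zeta\|^2\big)-\tfrac14\|\zeta-\sigma\chi\|^2.
\]
If $\sigma=\psi(\zeta)$, we are done. Otherwise, $\zeta$ is at least as close to $-\sigma\K$ as to $\sigma\K$. Then \eqref{eq:dist} gives $\frac14\|\zeta-\sigma\chi\|^2\geq\frac1{32}=2\eps$, and \eqref{eq:certificate} follows.

Insert \eqref{eq:certificate} into \eqref{eq:remaining}. The terms $\tau\psi(\zeta_{j,k})$ integrate to zero, because $\zeta_{j,k}$ does not depend on $\tau$. By \eqref{eq:frame} and $\lambda_j\leq1$, the integral \eqref{eq:remaining} is at most $\frac14\sum_j\pi_j\lambda_j+\eps\delta$. Adding the four parts gives $\mathcal E(a)\leq\mathcal E^*-(\frac12-\eps)\delta\leq\mathcal E^*$. Hence $T_{\opt}\leq1+\mathcal E^*$ by Lemma~\ref{lem:LQ}(i).

\emph{Step 3: A family of optimal interventions.} Fix signs $\xi=(\xi_{j,k})$. For each layer, let $Q_j:\R^{r_j}\to H_j$ be the isometry that Lemma~\ref{lem:shatter}(iii) assigns to $(\xi_{j,k})_k$. Define the profile $a_\xi$ by
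\[
a_\xi^{(j,y,s)}:=e_0+sQ_jf_y,\qquad a_\xi^{(j,k,s,\tau)}:=s\xi_{j,k}\big(e_1+\xi_{j,k}Q_jw_{j,k}\big).
\]
All these actions are generators. Averaging over $s$ gives $\int_0^1a_\xi=\frac12e_0$, so $F:=F_{a_\xi}=\theta-\frac18e_0+\frac14\bA a_\xi$. Using Lemma~\ref{lem:shatter}(i) for the senders, we obtain
\begin{align*}
F^{(j,y,s)}&=\tfrac78e_0+\gamma_{j,y,s}e_1+\tfrac14\lambda_jsQ_jf_y\quad\text{for some }|\gamma_{j,y,s}|\leq\tfrac18,\\
F^{(j,k,s,\tau)}&=-\tfrac98e_0+\lambda_js\big(\eps\tau e_1+\tfrac14Q_jw_{j,k}\big).
\end{align*}
We compare the values of $\langle\cdot,F^x\rangle$ on the generators. For a sender, $a_\xi^x$ has value $\frac78+\frac14\lambda_j$. It is the best generator of the form $e_0+v$, and the other generators have value at most $\frac18+\frac14\lambda_j$.

For a receiver, $a_\xi^x$ has value $\lambda_j(\frac14+\eps\tau\xi_{j,k})\geq\frac{15}{64}\lambda_j$. It is the best generator of the form $s\xi_{j,k}(e_1+\chi)$. The generators $e_0+v$ have negative value. Since $\xi_{j,k}Q_jw_{j,k}\in\K$, Lemma~\ref{lem:shatter}(ii) shows that the generators $-s\xi_{j,k}(e_1+\chi)$ have value at most $\lambda_j(\eps+\frac3{16})=\frac{13}{64}\lambda_j$.

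By Lemma~\ref{lem:LQ}(ii), the intervention $\eta=a_\xi$ therefore has equilibrium $a_\xi$, and the utility of player $x$ is
\begin{equation}\label{eq:utility}
V_\xi(x)=\begin{cases}\frac{15}8+\frac14\lambda_j&\text{if $x$ is a sender }(j,y,s),\\[2pt]
1+\frac14\lambda_j+\eps\lambda_j\tau\xi_{j,k}&\text{if $x$ is a receiver }(j,k,s,\tau).\end{cases}
\end{equation}
Its integral is $1+\mathcal E^*$. So $T_{\opt}=1+\mathcal E^*$, and every $a_\xi$ is an optimal intervention.

\emph{Step 4: The sampled network.} Let $D_{j,k}$ be the sum of the signs $\tau$ of all sampled receivers with indices $(j,k)$. Let $\xi_{j,k}$ be the sign of $D_{j,k}$, with ties broken by independent fair coins. The network intervention $(a_\xi^{x_i})_i$ is feasible. Lemma~\ref{lem:residual}, applied to the network with $\zeta_i=(\bW a_\xi)^{x_i}$, yields
\begin{equation}\label{eq:network-lower}
T^N_{\opt}\geq\frac1N\sum_iV_\xi(x_i)-\frac\Lambda N\sum_i\Big\|(\bW a_\xi)^{x_i}-\frac1N\sum_{i'}G^N_{ii'}a_\xi^{x_{i'}}\Big\|.
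\end{equation}
Although $\xi$ depends on the sample, we can apply \eqref{eq:LLN} to the last sum. To see this, let $\mathcal F$ be the $\sigma$-algebra generated by $G^N$ and by the players' types with the coordinate $\tau$ deleted. Since $W$ does not depend on $\tau$, the receivers' signs $\tau$ are independent and fair given $\mathcal F$. The same is then true of the $\xi_{j,k}$, so $\xi$ is independent of $\mathcal F$. For each fixed $\xi$, the last sum in \eqref{eq:network-lower} is $\mathcal F$-measurable. By \eqref{eq:LLN} and \eqref{eq:utility}, we conclude that
\begin{equation}\label{eq:gain-D}
\E[T^N_{\opt}]\geq T_{\opt}+\frac\eps N\sum_j\lambda_j\sum_k\E|D_{j,k}|-\frac C{\sqrt N}.
\end{equation}
Let $\nu_j:=N\pi_j/(2K_j)$. Each $D_{j,k}$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$, with $\E D_{j,k}^2=\nu_j$ and $\E D_{j,k}^4\leq\nu_j+3\nu_j^2$. By H\"older's inequality,
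\[
\E|D_{j,k}|\geq\frac{(\E D_{j,k}^2)^{3/2}}{(\E D_{j,k}^4)^{1/2}}\geq\frac{\nu_j}{\sqrt{1+3\nu_j}}.
\]
Layer $j$ therefore contributes at least $\pi_j^2/(256\sqrt{r_j+3r_j\nu_j})$ to \eqref{eq:gain-D}. Since $r_j\leq64\log n_j$ and $r_j\nu_j\leq N/n_j$, this proves \eqref{eq:gain}.
\end{proof}

For bounded $d$, the error term in \eqref{eq:gain} may exceed the gain. This case is covered by a one-dimensional game. Fix $e\in\A$ with $\|e\|^2=2$, and let $\A^0:=\{te:|t|\leq1\}$. The senders are the players in $[0,\frac12)$, and they have $\theta=0$. The receivers are the players in $[\frac12,\frac34)$, with $\tau=1$, and those in $[\frac34,1]$, with $\tau=-1$. They have $\theta=\tau e$. Let $W=1$ between senders and receivers, and $W=0$ otherwise.

\begin{lemma}\label{lem:one}
In this game, $T_{\opt}$ is attained by a step intervention of constant norm $\sqrt2$. There is a $c>0$ such that for all large $N$, the gap $\E[T^N_{\opt}]-T_{\opt}$ is at least $c/\sqrt N$, and so are $\Loss_N(\eta)$ and the expected loss of the rank rule for every feasible $\eta$.
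\end{lemma}

\begin{proof}
Consider more generally a network with a set $\mathsf S$ of $pN$ senders and a set $\mathsf R$ of receivers, in which receiver $j$ is joined to every sender with weight $g_j\in[0,1]$ and there are no other edges. Let $D:=\frac1N\sum_{j\in\mathsf R}g_j\tau_j$. For actions $a_i=t_ie$ and $\bar t:=\frac1N\sum_{i\in\mathsf S}t_i$, we have
\[
\mathcal E(a)=\frac2N\sum_{j\in\mathsf R}t_j(\tau_j-g_j\bar t\,)\leq2(1-p)-2\bar tD.
\]
The profile with $t_j=\tau_j$ on $\mathsf R$ and $t_i=-\operatorname{sign}D$ on $\mathsf S$, where $\operatorname{sign}0:=1$, satisfies the hypothesis of Lemma~\ref{lem:LQ}(ii). Both parts of that lemma together give
\[
T^N_{\opt}=3-2p+2p|D|.
\]
The same computation in the graphon game, where $p=\frac12$ and $D=0$, gives $T_{\opt}=2$ and the claimed optimizer.

Now let $\eta^N$ be feasible, with equilibrium $(t_ie)_i$. Let $t_i^0e$ be the projection of $\eta^N_i$ onto $\A^0$, and let $\bar t^{\,0}:=\frac1N\sum_{i\in\mathsf S}t_i^0$. Then $\frac12\|t_ie-\eta^N_i\|^2\geq(t_i-t_i^0)^2$ and $-2t_iD-(t_i-t_i^0)^2\leq-2t_i^0D+D^2$. By Lemma~\ref{lem:LQ}(i),
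\begin{equation}\label{eq:one}
T^N_{\opt}-T^N(\eta^N)\geq2p|D|+2\bar t^{\,0}D-D^2.
\end{equation}

Under both sampling procedures, $g_j=1$ for all $j$. Given the set of senders and their labels, $ND$ is a sum of $(1-p)N$ independent fair signs. Hence $\E D^2\leq1/N$, and Khintchine's inequality gives $\E[p|D|]\geq c/\sqrt N$ for $N\geq2$. Since $\E p=\frac12$, this proves the bound on the gap.

It remains to control $\E[\bar t^{\,0}D]$. Under the rank rule, the senders are the first $pN$ players, so $\bar t^{\,0}$ is a function of $p$ and $\E[\bar t^{\,0}D]=0$. For $\eta^{[N]}$, the quantity $\bar t^{\,0}$ is a function of the senders' labels up to an error $Z$ caused by the truncation. We have $|Z|\leq2$, and $\E|Z|\leq C/\sqrt N$ by Proposition~\ref{prop:LLN}. Thus $|\E[\bar t^{\,0}D]|\leq(\E Z^2\,\E D^2)^{1/2}\leq CN^{-3/4}$. Taking expectations in \eqref{eq:one} completes the proof.
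\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d_0\geq130\cdot512$ and $N_0\geq d_0$ be absolute constants, to be chosen below. Suppose first that $d\geq d_0$. Apply Proposition~\ref{prop:construction} with one layer, where $n$ is the largest power of two with $130n\leq d\wedge N$. The game has dimension at most $129n+2\leq d$, so $\A^0$ is compact, and (i) holds. Since $n>(d\wedge N)/260$, we have $\log n+N/n\leq C\rho(N,d)^{-2}$. By \eqref{eq:gain} and Proposition~\ref{prop:LLN}, both $\E[T^N_{\opt}]-T_{\opt}$ and $\Loss_N(\eta)$ are at least
\[
c'\rho(N,d)-C/\sqrt N,
\]
where $c'>0$ and $C$ are absolute constants that do not depend on $d_0$ or $N_0$. As $\sqrt N\rho(N,d)\geq\min\{\sqrt{d_0},\sqrt{N/\log N}\}$, we can choose $d_0$ and $N_0$ so that this is at least $\frac12c'\rho(N,d)$.

If $d<d_0$, then $\rho(N,d)\leq\sqrt{d_0/N}$. The theorem then follows from Lemma~\ref{lem:one}, after decreasing $c$ and increasing $N_0$.
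\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Proposition~\ref{prop:construction} with $n_1=512$, $n_{j+1}=n_j^2$, and $\pi_j$ proportional to $j^{-3/2}$. For $N>512$, let $j$ be the smallest index with $n_j\geq N$. Then $n_j<N^2$ and $j\leq C\log\log N$. So the $j$-th term in \eqref{eq:gain} is at least $c(\log\log N)^{-3}(\log N)^{-1/2}$. For large $N$, this dominates the errors $C/\sqrt N$ in \eqref{eq:gain} and in Proposition~\ref{prop:LLN}.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:upper}}\label{sec:proofs-upper}

Let $\overline T{}^N$ be the optimal value of the \emph{graphon} intervention problem with the step data $(W_{G^N},\theta^N)$. In this relaxation, an intervention may vary within the cell of a player, so $T^N_{\opt}\leq\overline T{}^N$.

Given the labels, the weighted network $G_w$ and the simple network $G_s$ satisfy
\begin{equation}\label{eq:simple}
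\E\|W_{G_s}-W_{G_w}\|_\Box\leq C/\sqrt N.
\end{equation}
This follows from Hoeffding's inequality and a union bound over the $4^N$ pairs of vertex sets (see also Proposition~2 in \cite{klopp2019}). In the next two lemmas, $G^N$ is the weighted network.

\begin{lemma}\label{lem:log}
Under Assumption~\ref{assum}, $\E[\overline T{}^N]\leq T_{\opt}+C\big((\log N)^{-1/2}+q_N(\theta)\big)$ for all $N\geq2$.
\end{lemma}

\begin{proof}
We use two results from \cite{lovasz2012}. By the weak regularity lemma (Chapter~9.2), there is a graphon $W'$ that is a step function on at most $\lceil N^{1/4}\rceil$ Borel sets and satisfies $\|W-W'\|_\Box\leq C/\sqrt{\log N}$. By the first sampling lemma (Lemma~10.6), the matrix $\Gamma$ with entries $(W-W')(x_i,x_j)$ satisfies $\E\|W_\Gamma\|_\Box\leq\|W-W'\|_\Box+CN^{-1/4}$.

Let $\theta'$ take at most $\lceil\sqrt N\rceil$ values. The steps of $W'$ and the level sets of $\theta'$ generate a partition into at most $4N^{3/4}$ classes. Let $p_l$ be their measures, let $\hat p_l$ be their empirical frequencies, and let $\Delta:=\sum_l|\hat p_l-p_l|$. Then $\E\Delta\leq\sum_l\sqrt{p_l/N}\leq2N^{-1/8}$.

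Give each player with a label in class $l$ a separate subset of that class of measure $(p_l\wedge\hat p_l)/(N\hat p_l)$. Distribute the remaining set, which has measure at most $\Delta$, so that each player receives total measure $1/N$. Using these sets as cells is a measure-preserving relabeling and does not change $\overline T{}^N$. After the relabeling,
\begin{align*}
\|W-W_{G^N}\|_\Box&\leq\|W-W'\|_\Box+2\Delta+\|W_\Gamma\|_\Box,\\
\|\theta-\theta^N\|_1&\leq\|\theta-\theta'\|_1+2M\Delta+\frac1N\sum_i\|(\theta-\theta')^{x_i}\|.
\end{align*}
Apply Lemma~\ref{lem:cut}, take expectations, and take the infimum over $\theta'$.
\end{proof}

\begin{lemma}\label{lem:doubling}
Under Assumption~\ref{assum}, if the game has dimension at most $d<\infty$, then $\E[\overline T{}^N]\leq\E[\overline T{}^{2N}]+C\sqrt{d/N}$.
\end{lemma}

\begin{proof}
Let $n:=2N$. Condition on $x_1,\ldots,x_n$, and write $G:=G^n$ and $\theta_i:=\theta^{x_i}$. Let $\sigma_1,\ldots,\sigma_N$ be independent fair signs, let $\sigma_{N+i}:=-\sigma_i$, and let $J:=\{i:\sigma_i=1\}$. The relaxed value $\overline T{}^J$ of the subnetwork on $J$ has the same unconditional law as $\overline T{}^N$.

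Let $H_0\supset\A^0$ be a $d$-dimensional subspace. For $R>0$, define
\[
\mathcal Z_R:=\Big\{\tfrac1nGp:\ p\in H_0^n,\ \max_i\|p_i\|\leq R\Big\}.
\]
For $z,u\in H_0$ with $\|u\|\leq\Lambda$, and for $\mu\geq0$, define
\[
\Phi_i(z,u,\mu):=\sup_{h\in\A}\big\{V(z,\theta_i+h)+\langle u,b(z,\theta_i+h)\rangle-\mu\|h\|^2\big\}.
\]
This is finite for $\mu>0$. By \eqref{eq:b}, the expression in braces is Lipschitz in $(z,u,\theta_i)$, uniformly in $h$ and $\mu$. Hence
\begin{equation}\label{eq:Phi}
\Phi_i(z,u,\mu)\leq\Phi_j(z',u',\mu)+C\big(\|z-z'\|+\|u-u'\|+\|\theta_i-\theta_j\|\big).
\end{equation}

\emph{Step 1: A dual bound for the large network.} Fix $\zeta\in\mathcal Z_{2M}$. Any intervention $\eta$ can be made feasible by rescaling, which moves it by at most $(\|\eta\|_2^2-C_B)_+/\sqrt{C_B}$ in $\|\cdot\|_1$. By Lemmas~\ref{lem:residual} and~\ref{lem:cut}, there is a constant $0<\Lambda'\leq C$ such that for every $\eta$,
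\[
\overline T{}^n\geq\int V(\zeta,\theta^n+\eta)-\Lambda\big\|\bW_Gb(\zeta,\theta^n+\eta)-\zeta\big\|_1-\Lambda'\big(\|\eta\|_2^2-C_B\big)_+.
\]
The profile inside the norm is a step profile with values in $H_0$. So the right-hand side is the minimum of
\[
\Psi(\eta;p,\mu):=\int V(\zeta,\theta^n+\eta)+\int\big\langle p,\bW_Gb(\zeta,\theta^n+\eta)-\zeta\big\rangle-\mu\big(\|\eta\|_2^2-C_B\big)
\]
over the compact convex set of pairs $(p,\mu)\in H_0^n\times[0,\Lambda']$ with $\max_i\|p_i\|\leq\Lambda$.

The function $\Psi$ is affine in $(p,\mu)$. It depends on $\eta$ only through the finite-dimensional vector of cell averages of $V(\zeta,\theta^n+\eta)$, $b(\zeta,\theta^n+\eta)$, and $\|\eta\|^2$, and it is affine in this vector. The set of these vectors is convex, since each cell can be split into two parts that carry compressed copies of two given interventions. By the minimax theorem \cite{sion1958}, there is a pair $(p,\mu)$ that minimizes $\sup_\eta\Psi$ and satisfies $\overline T{}^n\geq\sup_\eta\Psi(\eta;p,\mu)$. With $u:=\frac1nGp\in\mathcal Z_\Lambda$, this reads
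\begin{equation}\label{eq:dual}
\overline T{}^n\geq\frac1n\sum_{i=1}^n\Phi_i(\zeta_i,u_i,\mu)+\mu C_B-\frac1n\sum_{i=1}^n\langle p_i,\zeta_i\rangle.
\end{equation}
Let $\mathcal T$ be the set of triples $t=(\zeta,u,\mu)\in\mathcal Z_{2M}\times\mathcal Z_\Lambda\times[0,\Lambda']$ in which $\mu$ minimizes
\[
\mu'\mapsto\frac1n\sum_i\Phi_i(\zeta_i,u_i,\mu')+\mu'C_B\quad\text{on }[0,\Lambda'].
\]
The triple in \eqref{eq:dual} belongs to $\mathcal T$. The values $\Phi_i(t):=\Phi_i(\zeta_i,u_i,\mu)$ are finite on $\mathcal T$, and $\mathcal T$ does not depend on $J$.

\emph{Step 2: Comparison with the subnetwork.} Take a feasible intervention in the relaxed game on $J$, with welfare $T'$. For $j\in J$, let $a_j\in\A^0$ be the average equilibrium action on the cell of $j$. Set $\zeta_i:=\frac1N\sum_{j\in J}G_{ij}a_j$ for all $i\leq n$. Then $\zeta\in\mathcal Z_{2M}$, and $\zeta_j$ is the equilibrium aggregate for $j\in J$. Let $(p,u,\mu)$ be given by Step~1 for this $\zeta$. The definition of $\Phi_j$ and the budget constraint yield
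\[
T'\leq\frac1N\sum_{j\in J}\Phi_j(\zeta_j,u_j,\mu)+\mu C_B-\frac1N\sum_{j\in J}\langle u_j,a_j\rangle.
\]
By the symmetry of $G$, the last average equals $\frac1n\sum_i\langle p_i,\zeta_i\rangle$. Subtracting \eqref{eq:dual} and taking the supremum over interventions, we get
\begin{equation}\label{eq:rademacher}
\overline T{}^J-\overline T{}^n\leq\frac1n\sup_{t\in\mathcal T}\sum_{i=1}^N\sigma_i\big(\Phi_i(t)-\Phi_{N+i}(t)\big).
\end{equation}

\emph{Step 3: Increments.} Let $t=(\zeta,u,\mu)$ and $t'=(\zeta',u',\mu')$ belong to $\mathcal T$, with $\mu\leq\mu'$. The numbers $\Delta_i:=\Phi_i(\zeta_i,u_i,\mu)-\Phi_i(\zeta_i,u_i,\mu')$ are nonnegative. By the minimality of $\mu$, their average is at most $C_B(\mu'-\mu)\leq C$. Since $\zeta_i$, $u_i$, and $\theta_i$ are bounded, \eqref{eq:Phi} gives $|\Delta_i-\Delta_j|\leq C$ for all $i,j$. Hence $\max_i\Delta_i\leq C$, and so $\sum_i\Delta_i^2\leq Cn(\mu'-\mu)$. Using \eqref{eq:Phi} once more,
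\begin{equation}\label{eq:increments}
\sum_{i=1}^n\big(\Phi_i(t)-\Phi_i(t')\big)^2\leq C\sum_{i=1}^n\big(\|\zeta_i-\zeta_i'\|^2+\|u_i-u_i'\|^2\big)+Cn|\mu-\mu'|.
\end{equation}

\emph{Step 4: Gaussian comparison.} By Jensen's inequality, the expected supremum in \eqref{eq:rademacher} is at most $\sqrt{\pi/2}$ times the one in which $\sigma_1,\ldots,\sigma_N$ are replaced by independent standard Gaussian variables. The Sudakov--Fernique inequality (see \cite{vershynin2018}, Theorem~7.2.11) states that of two centered Gaussian processes, the one whose increments all have larger variance has the larger expected supremum.

Let $\gamma_i,\gamma_i'$ be standard Gaussian vectors in $H_0$ and let $\beta$ be a Brownian motion, all independent. By \eqref{eq:increments}, the expected supremum in \eqref{eq:rademacher} is at most
\[
C\,\E\sup_{t\in\mathcal T}\Big\{\sum_i\langle\gamma_i,\zeta_i\rangle+\sum_i\langle\gamma_i',u_i\rangle+\sqrt n\,\beta_\mu\Big\}.
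\]
We have $\E\sup_{\mu\leq\Lambda'}\beta_\mu\leq\sqrt{\Lambda'}$ and
\[
\E\sup_{\zeta\in\mathcal Z_R}\sum_i\langle\gamma_i,\zeta_i\rangle=\frac Rn\sum_j\E\Big\|\sum_iG_{ij}\gamma_i\Big\|\leq R\sqrt{nd}.
\]
So the right-hand side of \eqref{eq:rademacher} has conditional expectation at most $C\sqrt{d/N}$. Averaging over the labels proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider first weighted networks. If $d<\infty$, iterating Lemma~\ref{lem:doubling} and summing the geometric series gives $\E[\overline T{}^N]\leq\E[\overline T{}^{2^kN}]+C\sqrt{d/N}$ for every $k$. Since $q_N(\theta)\to0$, Lemma~\ref{lem:log} implies $\limsup_k\E[\overline T{}^{2^kN}]\leq T_{\opt}$. Together with Lemma~\ref{lem:log} itself, which also covers $d=\infty$, we obtain
\[
\E[T^N_{\opt}]\leq\E[\overline T{}^N]\leq T_{\opt}+C\rho_\theta(N,d).
\]
For simple networks, Lemma~\ref{lem:cut} and \eqref{eq:simple} add an error of at most $C/\sqrt N\leq C\rho_\theta(N,d)$. The bound on $\Loss_N(\eta)$ now follows from Proposition~\ref{prop:LLN}.
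\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
(i) Every feasible network intervention is a feasible graphon intervention. So Lemma~\ref{lem:cut} gives $T^N_{\opt}\leq T(\bar\eta)+C(\|W-W_{G^N}\|_\Box+\|\theta-\theta^N\|_1)$. A second application of the lemma bounds $T(\bar\eta)-T^N(\eta^N)$.

(ii) Sort the labels, and let $\Delta:=\frac1N+\max_i|x_i-\frac iN|$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\Delta=\mathcal O(N^{-1/2})$. A point of the $i$-th cell is within distance $\Delta$ of $x_i$. It lies in the same block as $x_i$ unless it is within distance $\Delta$ of an endpoint of a block. Hence, for the weighted network,
\[
\|W-W_{G^N}\|_\Box+\|\theta-\theta^N\|_1=\mathcal O(\Delta),
\]
and \eqref{eq:simple} covers the simple network. In the same way, $\|\bar\eta-(\bar\eta^{i/N})_i\|_2=\mathcal O(N^{-1/2})$. Rescaling this vector to norm $\|\bar\eta\|_2$ at most doubles the distance. The claim now follows from (i).

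(iii) The first claim is contained in Lemma~\ref{lem:one}. For the second, take the game of that lemma on a network with $N/2$ senders and $N/4$ receivers of each sign. Let the weights be $g_j=1-4\kappa$ for the receivers of one sign and $g_j=1$ for the others. The two choices of sign give two networks with $\|W-W_{G^N}\|_\Box=\kappa$ and $D=\pm\kappa$. The quantity $\bar t^{\,0}$ is the same for both. So by \eqref{eq:one}, the average of the two losses is at least $\kappa-\kappa^2\geq\frac34\kappa$.
\end{proof}

\end{document}
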